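# Efficient Active Learning Beyond Halfspaces with Massart and Tsybakov Noise: An Isoperimetric Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider active learning with instance-dependent label noise, when the Bayes classifier is the sign of a linear function of arbitrary Lipschitz features. We give polynomial-time uncertainty sampling algorithms that can fail only by mislabeling an entire cluster. Here a cluster is a part of one class that satisfies a Poincaré inequality. When the classes consist of large clusters, a rough initial classifier therefore suffices to recover the Bayes classifier to any accuracy $\epsilon$. With $d$ features and $\eta$-Massart noise, this takes $O(\frac{d}{(1-2\eta)^2}\ln\frac1\epsilon)$ labels, for constant confidence and remaining parameters polynomial in $1/\epsilon$. This matches the lower bound for halfspaces on the sphere. Under Tsybakov noise, we obtain the optimal recovery exponent $\frac{2-2\alpha}{\alpha}$ for every $\alpha\in(0,1)$. A third algorithm handles general kernels with no dependence on the dimension.

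## 1 Introduction

An active learner sees unlabeled examples and chooses which of them to have labeled. A popular strategy, uncertainty sampling, requests labels near the current decision boundary. It is routinely used with nonlinear models and noisy annotators, and it is known to miss clusters [SVP06, DH08]. We show that, for a suitable version of the strategy, missed clusters are the only problem.

Let $D$ be a distribution on $\mathcal X\times\{\pm1\}$, let $\psi$ be a feature map, and write $f_w(x)=\langle w,\psi(x)\rangle$. We assume that the Bayes classifier is $h^*=\operatorname{sign}f^*$, where $f^*=f_{w^*}$. That is,
$$\mathbb E[y\mid x]=\beta(x)\,h^*(x)\quad\text{for an unknown function }\beta:\mathcal X\to[0,1].\tag{1}$$
We seek a classifier $h$ with $\mathbb P(h\ne h^*)\le\epsilon$. Such a classifier also has excess error at most $\epsilon$.

**Definition 1 (Noise conditions [MN06, Tsy04]).** The noise is *$\eta$-Massart* if $\beta\ge1-2\eta>0$. It is *$(A,\alpha)$-Tsybakov*, with $\alpha\in(0,1)$, if $\mathbb P(\beta(x)\le 2t)\le At^{\alpha/(1-\alpha)}$ for all $t\in[0,\frac12]$.

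Neither condition asks $\beta$ to be smooth or to have a known form. Earlier results fall into three groups.

- General active learners handle nonlinear boundaries, but they minimize the empirical 0-1 loss [Han14, ZC14].
- Efficient selective sampling handles kernels, but it needs a well-specified model of $\mathbb E[y\mid x]$ [CGO09, DGS12].
- Efficient learners that need no such model are known for halfspaces under well-behaved marginals [DKTZ20, DKKTZ20, ZL21]. In particular, Li and Zhang [LZ23] show that stationary points of a sigmoid loss recover the halfspace when $\alpha>1/3$. They also note that its gradient needs labels only near the current boundary.

**Our contributions.** We extend the third group to arbitrary feature maps. The geometry of halfspaces is replaced by connectedness of the classes.

**Definition 2 (Cluster).** Let $H\ge1$. A set $C$ on which $f^*$ has a constant nonzero sign is an *$H$-cluster* if every bounded $g$ that is locally Lipschitz on $\{f^*\neq0\}$ satisfies
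$$\inf_{c\in\mathbb R}\mathbb E\big[|g-c|\,\mathbb 1_C\big]\le H\,\mathbb E\big[|f^*|\,|\nabla g|\,\mathbb 1_C\big].$$

Informally, $C$ cannot be split by a cut that is small or that stays very close to the Bayes boundary. Lemma 1 gives convex, smooth and monotone examples.

Theorem 1 finds, in polynomial time, a classifier that is nearly constant on every cluster. The learner is not told the clusters. Theorem 2 recovers $h^*$ from this, given either a rough classifier whose accuracy does not depend on $\epsilon$, or a balance condition. Under Massart noise, the marginal affects the number of labels only through a logarithm.

| Work | Bayes classifier | Massart labels | Tsybakov labels |
|---|---|---|---|
| [DKKTZ20] (passive) | halfspace | – | $(d/\epsilon)^{O(1/\alpha)}$ |
| [ZL21] | halfspace | $\tilde O(\frac d{(1-2\eta)^2})$ | $\tilde O(d\epsilon^{-\frac{2-2\alpha}{2\alpha-1}})$, $\alpha>\frac12$ |
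| [LZ23] | halfspace | – | $\tilde O(d\epsilon^{-\frac{8-6\alpha}{3\alpha-1}})$, $\alpha>\frac13$ |
| This work | any $d$ features | $O(\frac d{(1-2\eta)^2}\ln\frac{dHU}{\epsilon(1-2\eta)})$ | $\tilde O(d^2(\frac{Hd^2}\epsilon)^{\frac{2-2\alpha}\alpha})$, all $\alpha$ |
| This work | any kernel | $\mathrm{poly}(\frac{HU}{\epsilon(1-2\eta)})$ | $\mathrm{poly}(\frac{HU}\epsilon)$, all $\alpha$ |

*Table 1: Polynomial-time algorithms, at constant confidence. The first three rows assume a well-behaved marginal. The last two use the hypotheses of Theorem 2. The parameter $U$ is defined in (2).*

The proofs rest on three ideas.

**Key idea 1: Stationarity excludes spurious boundary.** The gradient of the sigmoid loss is an average of $-y\psi(x)$ near the current boundary. Its inner product with $-w^*$ is an average of $\beta|f^*|\ge0$. At a stationary point, the current boundary therefore carries little mass where $|f^*|$ is large. This part of the structural lemmas of [DKTZ20, LZ23] holds for any features. Isoperimetry then shows that a classifier with little boundary inside a cluster is nearly constant on it.

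**Key idea 2: A learned temperature.** A spurious piece of boundary may be a tiny fraction of the whole boundary, so a band of fixed width wastes most labels. We replace the fixed temperature of the sigmoid by $\sigma_t(x)=\sqrt{\psi(x)^\top\Sigma_t\psi(x)}$. This shrinks where the boundary has been located and stays large where the boundary is spurious.

**Key idea 3: Cancelling the bias exactly.** A gradient step makes progress $y(f^*-f_w)$. The second term is a bias as large as the band width. Under Tsybakov noise, narrowing the band also weakens the signal, which causes the restrictions on $\alpha$ in [ZL21, LZ23]. We let the label update the temperature too. The progress then becomes $y$ times a quadratic with the sign of $f^*$, and the bias disappears.

## 2 Related Work

**Uncertainty sampling as optimization.** Its relation to non-convex losses appears in [GCB09, ML18]. Regret analyses of band sampling appear in [ZSA20, ZL21]. Our Massart update uses the leaky ReLU loss of [Byl94, DGT19]. It queries near the center of a log-concave density, as in query by committee [FSST97] and robust contextual search [PPS22]. Our Tsybakov update resembles confidence-weighted learning [DCP08] and the online Newton step [HAK07]. Its analysis borrows mean-zero sign-matching polynomials from [DKKTZ22].

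**Nonlinear boundaries.** Label savings for smooth boundaries are known statistically, or in fixed dimension [CN08, Fri09]. Under the Gaussian, degree-$k$ polynomial threshold functions on $\mathbb R^n$ can be learned to excess error $\epsilon$ in time $n^{O(k^2/\epsilon^4)}$ [KOS08, Kan11]. Faster robust learners for nonlinear classes only approximate the optimal error [DKKLZ24, DKM26], so they do not recover $h^*$ at a constant noise rate.

**Expansion.** Expansion of the classes, together with a rough initial classifier, underlies analyses of co-training [BBY04] and self-training [WSCM21]. A neighborliness condition plays a related role in generalized binary search over finite classes [Now11]. We use expansion to obtain computational efficiency under instance-dependent noise.

## 3 Preliminaries

The instance space $\mathcal X$ is a metric space, and $|\nabla g|(x)=\limsup_{x'\to x}|g(x')-g(x)|/\mathrm{dist}(x,x')$. The map $\psi$ takes values in the unit ball of a Hilbert space of dimension $d\le\infty$, and it is 1-Lipschitz. For a $\Lambda$-Lipschitz map we rescale the metric, which multiplies $H$ by $\Lambda$.

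The learner knows a closed convex subset $K$ of the unit ball that contains $w^*$. This will be either the ball itself or the set from Lemma 8. We assume that, for known $U\ge1$ and $a\in(0,1]$,
$$\mathbb P(|f^*(x)|\le t)\le(Ut)^a\quad\text{for all }t>0.\tag{2}$$

For $\nu\in(0,1)$, put $\lambda(\nu)=1-2\eta$ under Massart noise and $\lambda(\nu)=(\nu/A)^{(1-\alpha)/\alpha}$ under Tsybakov noise. Definition 1 forces $A\ge1$. In both cases $\lambda(\nu)\le1$ and $\mathbb P(\beta<\lambda(\nu))\le\nu$.

We take $\epsilon,\delta\in(0,\frac12)$ and treat $a$ and $\alpha$ as constants. The notation $\tilde O$ hides polylogarithmic factors. Running time counts arithmetic operations and evaluations of $\psi$ or its kernel. Projections onto $K$ are convex programs, and we neglect their exponentially small numerical error.

**Lemma 1 (Examples of clusters).** Let $\mathcal X=\mathbb R^n$, let $\psi$ be $\Lambda$-Lipschitz in the Euclidean metric, and let $f^*$ have a constant sign on $C$. Then $C$ is an $H$-cluster in each of the following cases.

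1. The marginal is log-concave, $C$ is convex with diameter $\Delta$, and $|f^*|\ge\gamma_0$ on $C$. Here $H=O(1+\Lambda\Delta/\gamma_0)$.
2. The set $C$ is a bounded Lipschitz domain, the density on $C$ lies between two positive constants, and $|f^*|\ge c\cdot\mathrm{dist}(\cdot,\partial C)$ on $C$. Here $H$ depends only on $C$, $\Lambda$ and these constants.
3. The marginal is standard Gaussian, $C$ is upward or downward closed within a cube $[-R,R]^n$, and $|f^*|\ge\gamma_0$ on $C$. Here $H=O(1+\Lambda\sqrt n/(\gamma_0\mathbb P(C)))$.

All lemmas are proved in the appendices.

## 4 Algorithm

### 4.1 Removing spurious boundary

Our algorithms aim at the following property, which does not mention clusters.

**Definition 3 (Alignment).** For $\xi>0$ and $\gamma\in(0,1]$, a vector $w$ is *$(\xi,\gamma)$-aligned* if some $\rho\in(0,1]$ satisfies
$$\mathbb P\big(|f_w|\le\rho|f^*|,\ |f^*|\ge\gamma\big)\le\xi\rho .$$

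Thus $\xi$ bounds the surface area of the part of $\{f_w=0\}$ that lies away from the Bayes boundary, measured at resolution $\rho$.

**Lemma 2.** Let $w$ be $(\xi,\gamma)$-aligned. For any disjoint $H$-clusters $C_1,C_2,\dots$ there are signs $s_j\in\{\pm1\}$ with
$$\sum_j\mathbb P(x\in C_j,\ s_jf_w(x)\le0)\le3H\big(\xi+\mathbb P(|f^*|\le2\gamma)\big).$$

The next lemma explains where the definition comes from. It is not needed for the theorems. Let $L_\sigma(w)=\mathbb E[1/(1+e^{yf_w(x)/\sigma})]$.

**Lemma 3.** Assume Massart noise and $\sigma\le\gamma/2$. If $\langle\nabla L_\sigma(w),w-w'\rangle\le\kappa$ for all $w'\in K$, then $w$ is $(\xi,\gamma)$-aligned with $\xi=\frac{12(\kappa+(2U\sigma)^a)}{(1-2\eta)\gamma}$.

### 4.2 Uncertainty sampling with a learned temperature (Algorithm 1)

Algorithm 1 takes $\xi,\gamma\in(0,1]$, $\delta$, and an update rule. The rule fixes parameters $b\le1\le B$ and a label budget $N$. In each round it supplies $w_t\in K$ and $\Sigma_t\succ0$.

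> **Algorithm 1.** Set $\sigma_{\min}=\frac\gamma{4B}$, $\rho=\frac b{2B}$, $p=\xi\rho$ and $J=\lceil\frac{12}p\ln\frac{4N}\delta\rceil$. For $t=0,\dots,N-1$:
>
> 1. Let $\sigma_t(x)=\sqrt{\psi(x)^\top\Sigma_t\psi(x)}$ and $Q_t=\{x:\sigma_t(x)\ge\sigma_{\min},\ |f_{w_t}(x)|\le b\,\sigma_t(x)\}$.
> 2. Draw $J$ unlabeled examples. If fewer than $Jp/2$ lie in $Q_t$, **return** $w_t$.
> 3. Otherwise let $x_t$ be the first one in $Q_t$. Query its label $y_t$ and apply the update rule.
>
> If the loop ends, report failure.

Given the past and the decision to query, $x_t$ follows the marginal conditioned on $Q_t$. We call round $t$ *heavy* if $\mathbb P(Q_t)\ge p/4$. We call it *covered* if
$$|f^*(x)-f_{w_t}(x)|\le B\max\{\sigma_t(x),\sigma_{\min}\}\quad\text{for all }x.$$

**Lemma 4.** With probability at least $1-\delta/4$, queries occur only in heavy rounds, and any vector returned in a covered round is $(\xi,\gamma)$-aligned.

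### 4.3 A label-optimal update for Massart noise

Let $\lambda=1-2\eta$ and let $c$ be a small absolute constant. Set
$$b=\frac\lambda{48},\qquad\theta=\frac{c\lambda}{\ln(4/\delta)},\qquad N=\Big\lceil\frac{48B}{\theta\lambda}\Big\rceil,\qquad\Gamma=d\ln\frac{2N}{\sigma_{\min}}.$$
Choose $B=O(d\ln\frac d{\lambda\gamma\delta})$ so that $B\ge2\Gamma+8$. This is possible because $\Gamma$ depends only logarithmically on $B$.

The rule maintains the log-concave density $\pi_t\propto e^{-V_t}$ on $K$, where $V_0=0$ and
$$V_{t+1}(w)=V_t(w)+\theta\Big(\frac\lambda2|z_t(w)|-y_tz_t(w)\Big),\qquad z_t(w)=\frac{f_w(x_t)}{\sigma_t(x_t)}.\tag{3}$$
Let $\bar w_t$ and $\bar\Sigma_t$ be the mean and covariance of $\pi_t$. The rule supplies estimates with
$$w_t\in K,\qquad\|w_t-\bar w_t\|_{\bar\Sigma_t^{-1}}\le b,\qquad\bar\Sigma_t\preceq\Sigma_t\preceq2\bar\Sigma_t.\tag{4}$$
The function $V_t$ has a polynomially bounded Lipschitz constant, and $K$ contains a known ball of inverse polynomial radius. Hence $\pi_t$ can be sampled in polynomial time [LV07]. The empirical mean and a rescaled empirical covariance satisfy (4) in all rounds with probability at least $1-\delta/4$.

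**Lemma 5.** Under Massart noise and any marginal, Algorithm 1 with rule (3) returns a $(\xi,\gamma)$-aligned vector with probability at least $1-\delta$. It uses $O(\frac d{\lambda^2}\ln\frac d{\lambda\gamma\delta}\ln\frac1\delta)$ labels.

The number of labels does not depend on $\xi$, which affects only the unlabeled sample.

### 4.4 An unbiased update for Tsybakov noise

Set
$$b=\frac1{2B},\quad\lambda=\lambda\Big(\frac p{512B^2}\Big),\quad\theta=\frac\lambda{96B},\quad\zeta=\frac{\theta\lambda}{2B},\quad N=\Big\lceil\frac{4B^2}\zeta\Big\rceil,\quad\Gamma=d\ln\Big(1+\frac N{\sigma_{\min}^2}\Big).$$
Choose $B^2=O(d\ln\frac{Ad}{\xi\gamma\delta})$ so that $B^2\ge\Gamma+16+\ln\frac4\delta$.

Start from any $w_0\in K$ and $M_0=I$, and let $\Sigma_t=M_t^{-1}$. With $v=\psi(x_t)/\sigma_t(x_t)$ and $m=\langle w_t,v\rangle$, the rule is
$$M_{t+1}=M_t+(\zeta+2\theta y_tm)\,vv^\top,\qquad w_{t+1}=\Pi\big(w_t+\theta y_t(1-m^2)\Sigma_tv\big).\tag{5}$$
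Here $\Pi$ is the projection onto $K$ in the norm $\|\cdot\|_{M_{t+1}}$.

**Lemma 6.** Under Tsybakov noise and any marginal, Algorithm 1 with rule (5) returns a $(\xi,\gamma)$-aligned vector with probability at least $1-\delta$. It uses $O(B^4(AB^4/\xi)^{(2-2\alpha)/\alpha})$ labels.

### 4.5 A dimension-free variant (Algorithm 2)

Both rules above rely on volume. In infinite dimension we instead learn an operator $W$ whose target is $w^*w^{*\top}$. Set
$$\sigma=\min\Big\{\frac{\gamma^2}4,\ \frac1{2U^2}\Big(\frac{\delta\xi\gamma^2}{12}\Big)^{2/a}\Big\},\quad\lambda=\lambda\Big(\frac{\delta\xi\sigma}3\Big),\quad T=\Big\lceil\Big(\frac{21}{\lambda\gamma^2\delta\xi\sigma}\Big)^2\Big\rceil,\quad\theta=\frac1{\sqrt T}.$$

> **Algorithm 2.** Start from any $w\in K$ and $W=0$. In each of $T$ rounds, draw $x$ and put $\psi=\psi(x)$, $f=\langle w,\psi\rangle$ and $q=\langle\psi,W\psi\rangle$.
>
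> 1. If $|f|>\sigma$, do nothing.
> 2. If $|f|\le\sigma$ and $q<2\sigma$, set $W\leftarrow W+\theta\lambda\psi\psi^\top$.
> 3. Otherwise query $y$. Set $w\leftarrow\Pi_K(w+\theta y\psi)$ and $W\leftarrow W-\theta y\frac fq\psi\psi^\top$.
>
> **Return** the value of $w$ at the start of a uniformly random round.

The vector $w$ and the operator $W$ are finite combinations of sampled features. The algorithm can therefore be run with kernel evaluations alone.

**Lemma 7.** Under (2) and either noise condition, Algorithm 2 returns a $(\xi,\gamma)$-aligned vector with probability at least $1-\delta$.

### 4.6 Fixing the sign of each cluster

A rough classifier can be turned into a convex constraint that forbids flipping a large cluster. For $\mu\in(0,1]$, let
$$\tau=\frac{(\mu/16)^{1/a}}U,\qquad\epsilon_0=\Big(\frac{\mu/16}{1+\|f^*\|_{L^2}/\tau}\Big)^2 .$$
The number $\epsilon_0$ depends only on $\mu$, $a$ and $U\|f^*\|_{L^2}$.

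**Lemma 8.** Suppose we are given $h_0$ with $\mathbb P(h_0\ne h^*)\le\epsilon_0$. From $O(\ln(1/\delta)/(\tau\mu)^2)$ unlabeled examples we can build a convex set $K$ for which, with probability at least $1-\delta$:

- $K$ contains $w^*$ and a computable ball of radius $\Omega(\tau\mu)$;
- every $w\in K$ satisfies $\mathbb P(h^*f_w\le0)<\mu/2$.

## 5 Performance Guarantees

**Theorem 1 (Only whole clusters are missed).** Assume (1) and (2), and let $H\ge1$. There is an active learner that, with probability at least $1-\delta$, outputs $\hat w\in K$ with the following property. For every family of disjoint $H$-clusters $C_j$, there are signs $s_j$ such that
$$\sum_j\mathbb P(x\in C_j,\ s_jf_{\hat w}(x)\le0)\le\epsilon/2.\tag{6}$$
The number of labels is:

1. $O\big(\frac d{(1-2\eta)^2}\ln\frac{dHU}{\epsilon\delta(1-2\eta)}\ln\frac1\delta\big)$ under $\eta$-Massart noise, if $d<\infty$;
2. $\tilde O\big(d^2(AHd^2/\epsilon)^{(2-2\alpha)/\alpha}\big)$ under $(A,\alpha)$-Tsybakov noise, if $d<\infty$;
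3. polynomial in $H$, $U$, $1/\epsilon$, $1/\delta$ and the noise parameter $\frac1{1-2\eta}$ or $A$, for any $d\le\infty$.

In items 1 and 2, the running time and the unlabeled sample size are polynomial in $d$, $H$, $U$, $1/\epsilon$, $\ln\frac1\delta$ and the noise parameter. In item 3 they are polynomial in the quantities listed there.

*Proof.* Put $\xi=\epsilon/(12H)$ and $\gamma=\xi^{1/a}/(2U)$. By (2), $\mathbb P(|f^*|\le2\gamma)\le\xi$. Lemmas 5, 6 and 7 each give a $(\xi,\gamma)$-aligned vector, with the respective label bounds. Lemma 2 bounds the sum in (6) by $6H\xi=\epsilon/2$. The algorithms draw at most $NJ$ or $T$ examples, and each round takes polynomial time. ∎

**Theorem 2 (Recovering the Bayes classifier).** Assume also that some disjoint $H$-clusters have total mass at least $1-\epsilon/2$, and that one of the following holds.

- **(a)** Each of these clusters has mass at least $\mu\ge\epsilon$, and the learner is given $h_0$ with $\mathbb P(h_0\ne h^*)\le\epsilon_0$.
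- **(b)** There is one cluster per class, $\epsilon\le\lambda(\frac12)/8$, and every $w\in K$ satisfies $\max\{\mathbb P(f_w>0),\mathbb P(f_w<0)\}<1-\epsilon$.

Then, within the bounds of Theorem 1, the learner outputs $h$ with $\mathbb P(h\ne h^*)\le\epsilon$ with probability at least $1-\delta$.

The last condition in (b) holds, for example, for odd features under a symmetric marginal.

*Proof.* We run each step with confidence parameter $\delta/2$.

(a) Apply Theorem 1 with the set $K$ from Lemma 8. Suppose $s_j$ differs from the value of $h^*$ on $C_j$. By (6), $\mathbb P(h^*f_{\hat w}\le0)\ge\mu-\epsilon/2\ge\mu/2$, which contradicts Lemma 8. So every sign is correct, and $\operatorname{sign}f_{\hat w}$ differs from $h^*$ on mass at most $\epsilon/2+\epsilon/2$.

(b) If $s_1=s_2$, then $\mathbb P(s_1f_{\hat w}>0)\ge1-\epsilon$, which is excluded. So one of $\pm\operatorname{sign}f_{\hat w}$, call it $h$, is $\epsilon$-close to $h^*$. Then $\mathbb E[yh]\ge\mathbb E\beta-2\epsilon\ge\lambda(\frac12)/4$. By Hoeffding's inequality, $O(\lambda(\frac12)^{-2}\ln\frac1\delta)$ further labels distinguish $h$ from $-h$. ∎

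The next two consequences require no rough classifier as input.

**Corollary 1 (Monotone polynomial boundaries).** Fix $k$, $\mu$ and the noise parameters. Let $x\sim N(0,I_n)$ and $h^*=\operatorname{sign}P$. Suppose that $P$ has degree at most $k$ and is nondecreasing in each coordinate of some unknown orthonormal basis, and that both classes have mass at least $\mu$. Then $h^*$ can be recovered to accuracy $\epsilon$ in time $\mathrm{poly}(n,\frac1\epsilon,\ln\frac1\delta)$ under either noise condition. Under Massart noise, the number of labels is $\mathrm{poly}(n,\ln\frac1\delta)+O(n^k\ln\frac1\epsilon\ln\frac1\delta)$.

**Corollary 2 (Halfspaces).** For homogeneous halfspaces under the well-behaved marginals of [LZ23], with constant distribution parameters, recovery takes polynomial time. It uses $O(\frac d{(1-2\eta)^2}\ln\frac d{\epsilon\delta(1-2\eta)}\ln\frac1\delta)$ labels under Massart noise. It uses $\tilde O(d^2(Ad^2/\epsilon)^{(2-2\alpha)/\alpha})$ labels under Tsybakov noise.

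**Remark 1 (Optimality).** Yan and Zhang [YZ17, Theorem 1] show that recovering a halfspace under the uniform distribution on the sphere requires $\Omega(d\ln\frac1\epsilon/(1-2\eta)^2)$ labels. These instances fall under Theorem 2(b), with two caps as clusters and $H,U=\mathrm{poly}(d/\epsilon)$. So item 1 is optimal up to a constant when $\delta\le\frac14$ is constant and $\epsilon\le((1-2\eta)/d)^{\Omega(1)}$.

For fixed $H$, as in Lemma 1(2), the exponent in item 2 is optimal for recovery. The argument is that of [CN08]. Take two thresholds at distance $3\epsilon$ near the middle of $[0,1]$, under the uniform marginal. Let $\beta=\epsilon^{(1-\alpha)/\alpha}$ between them and $\beta=1$ elsewhere. Then $A,H,U=O(1)$, and one $h_0$ serves both targets. Each label contributes KL divergence $O(\epsilon^{(2-2\alpha)/\alpha})$, so $\Omega(\epsilon^{-(2-2\alpha)/\alpha})$ labels are needed to tell the targets apart.

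**Remark 2 (The hypotheses).** With no assumption on the marginal, even halfspaces are hard to learn under Massart noise, assuming subexponential hardness of LWE [DKMR22]. There is also evidence that connectedness alone is not enough. Both classes of a Gaussian halfspace are convex. Yet if the smaller one has mass $\mu>\epsilon$, statistical query learners need tolerance $d^{-\Omega(\ln(1/\mu))}$ or $2^{d^{\Omega(1)}}$ queries [DKKTZ22]. This is why Theorem 2 asks for (a) or (b).

## 6 Conclusions and open problems

We have shown that connected classes and a rough initial classifier suffice for efficient active learning of nonlinear boundaries under instance-dependent noise. Under Massart noise, the label cost matches that of halfspaces on the sphere.

Our Tsybakov bound has the optimal exponent for recovering $h^*$. It does not attain the smaller excess-error exponent $2-2\alpha$ asked for in [LZ23], and we do not know the best dependence on $d$. It would also be interesting to handle features that change during training.

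## A Key lemmas

We use two standard facts. First, by Hoeffding's lemma, any number $G$ with the sign of $f^*(x)$ satisfies
$$\mathbb E[e^{-yG}\mid x]\le\exp\big(-\beta(x)|G|+G^2/2\big).\tag{7}$$
Second, by Ville's inequality, a nonnegative supermartingale ever exceeds $r$ times its initial value with probability at most $1/r$.

### Proof of Lemma 2

Write $f=f_w$. Let $E$ be the event in Definition 3, and let $F=\{|f^*|\le2\gamma\}$. Define $g=g_1g_2$, where $g_1$ is $f/(\rho|f^*|)$ clipped to $[-1,1]$, and $g_2$ is $|f^*|/\gamma-1$ clipped to $[0,1]$.

Both $f$ and $f^*$ are 1-Lipschitz. Where $|f|>\rho|f^*|$, the function $g_1$ is locally constant. Elsewhere,
$$|\nabla g_1|\le\frac1{\rho|f^*|}+\frac{|f|}{\rho|f^*|^2}\le\frac2{\rho|f^*|}.$$
Also, $g_2=0$ where $|f^*|\le\gamma$, and $|\nabla g_2|\le\mathbb 1_F/\gamma$. Hence
$$|f^*||\nabla g|\le|f^*|\big(g_2|\nabla g_1|+|\nabla g_2|\big)\le\tfrac2\rho\mathbb 1_E+2\cdot\mathbb 1_F .$$

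Let $c_j$ attain the infimum in Definition 2 for $C_j$. Put $s_j=1$ if $c_j\ge0$, and $s_j=-1$ otherwise. Outside $E\cup F$ we have $f\ne0$ and $g=\operatorname{sign}f$. At such a point, $s_jf\le0$ implies $|g-c_j|\ge1$. The sum in the lemma is therefore at most
$$\mathbb P(E)+\mathbb P(F)+H\big(\tfrac2\rho\mathbb P(E)+2\mathbb P(F)\big)\le3H(\xi+\mathbb P(F)).\qquad∎$$

### Proof of Lemma 4

We apply Chernoff bounds. A round with $\mathbb P(Q_t)>p$ returns with probability at most $e^{-Jp/8}$. A round with $\mathbb P(Q_t)<p/4$ queries with probability at most $e^{-Jp/12}$. With probability at least $1-\delta/4$, neither happens in any of the $N$ rounds.

Suppose the algorithm returns in a covered round, so that $\mathbb P(Q_t)\le p=\xi\rho$. Take any $x$ with $|f_{w_t}|\le\rho|f^*|$ and $|f^*|\ge\gamma$. Since $\rho\le\frac12$,
$$|f^*|/2\le|f^*-f_{w_t}|\le B\max\{\sigma_t,\sigma_{\min}\}.$$
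Now $B\sigma_{\min}=\gamma/4<|f^*|/2$, so $\sigma_t>\sigma_{\min}$ and $|f^*|\le2B\sigma_t$. Thus $|f_{w_t}|\le2\rho B\sigma_t=b\sigma_t$, which shows that $x\in Q_t$. ∎

### Proof of Lemma 5

Let $Z_t=\mathrm{vol}(K)^{-1}\int_Ke^{-V_t}$ and $V_t^*=V_t(w^*)$. Steps 1 and 2 are deterministic, and apply as long as (4) holds.

*Step 1: every query decreases $Z_t$.* Fix $(x_t,y_t)$ and draw $w\sim\pi_t$. Then $z=z_t(w)$ is log-concave. By (4) and $x_t\in Q_t$, its variance lies in $[\frac12,1]$ and $|\mathbb Ez|\le2b=\lambda/24$.

A centered log-concave variable $X$ with unit variance has density at most 1, and satisfies $\mathbb P(|X|\ge s)\le e^{1-s}$ [LV07, Lemmas 5.5 and 5.7]. So $z$ has density at most $\sqrt2$, which gives $\mathbb E|z|\ge\frac1{4\sqrt2}\ge\frac16$.

Let $\ell=\frac\lambda2|z|-y_tz$. For either label, $\mathbb E\ell\ge\frac\lambda{12}-\frac\lambda{24}=\frac\lambda{24}$. For $\theta\le\frac13$, the tail bound gives $\mathbb E[\ell^2e^{\theta|\ell|}]\le C_0$, an absolute constant. So for small enough $c$,
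$$\frac{Z_{t+1}}{Z_t}=\mathbb Ee^{-\theta\ell}\le1-\frac{\theta\lambda}{24}+\frac{C_0\theta^2}2\le e^{-\theta\lambda/48}.$$

*Step 2: $\pi_t$ keeps mass near $w^*$.* Let $K'=w^*+\frac{\sigma_{\min}}{2N}(K-w^*)\subseteq K$. This set has relative volume $e^{-\Gamma}$ and lies within distance $\sigma_{\min}/N$ of $w^*$. For $t\le N$, the function $V_t$ is $(N/\sigma_{\min})$-Lipschitz. Hence
$$1\ge\pi_t(K')\ge\exp\big(-\Gamma-1-V_t^*+t\theta\lambda/48\big).\tag{8}$$

Fix $x$ and let $u(w)=\langle w-\bar w_t,\psi(x)\rangle/\max\{\sigma_t(x),\sigma_{\min}\}$. Under $\pi_t$, this variable is centered and log-concave with variance at most 1. On $K'$ it differs from $u(w^*)$ by at most 1. So $\pi_t(K')\le e^{2-|u(w^*)|}$, and (8) gives $|u(w^*)|\le\Gamma+3+V_t^*$.

Recall that $B\ge2\Gamma+8$ and $2b\le1$. Whenever $V_t^*\le B/2$, we conclude that:

- $t<N$, by (8);
- round $t$ is covered, by (4);
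- $|f^*(x)|/\sigma_t(x)\le|u(w^*)|+2b\le B$ for every $x\in Q_t$.

*Step 3: $V_t^*$ stays small.* Suppose $V_t^*\le B/2$, and write $z^*=z_t(w^*)$. By (7), $\beta\ge\lambda$ and $|z^*|\le B$,
$$\mathbb E\Big[e^{\frac\lambda{\theta B}(V_{t+1}^*-V_t^*)}\,\Big|\,x_t\Big]\le\exp\Big(\frac{\lambda^2|z^*|}{2B}-\frac{\lambda^2|z^*|}B+\frac{\lambda^2|z^*|^2}{2B^2}\Big)\le1 .$$
Stop the process when the algorithm halts, when (4) fails, or when $V_t^*>B/2$. The stopped process $\exp(\lambda V_t^*/(\theta B))$ is a supermartingale. So $V_t^*$ exceeds $B/2$ with probability at most $e^{-\lambda/(2\theta)}\le\delta/4$.

We take a union bound with the failure of (4) and of Lemma 4. With probability at least $1-\delta$, the algorithm returns in a covered round $t<N$, and its output is aligned. ∎

### Proof of Lemma 6

Consider the potential $\Psi_t=\|w^*-w_t\|_{M_t}^2-\ln\det M_t$, for which $\Psi_0\le4$. Fix a heavy round in which a query is made and $\|w^*-w_t\|_{M_t}\le B$. Put
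$$u=\langle w^*-w_t,v\rangle,\qquad c_1=\theta y_t(1-m^2),\qquad c_2=\zeta+2\theta y_tm .$$
We have $v^\top\Sigma_tv=1$, $|u|\le B$, $|m|\le\frac1{2B}$, $|c_1|\le\theta$ and $|c_2|\le2\theta/B\le\frac12$. In particular, $M_{t+1}\succ0$ and $\det M_{t+1}=(1+c_2)\det M_t$.

*Step 1: the change in potential.* Projection does not increase the distance to $w^*$. Using also $\ln(1+c_2)\ge c_2-c_2^2$,
$$\begin{aligned}\Psi_{t+1}-\Psi_t&\le-2c_1u+c_1^2+c_2(u-c_1)^2-\ln(1+c_2)\\&\le-2c_1u+c_2(u^2-1)+\big[c_1^2-2c_1c_2u+c_1^2c_2+c_2^2\big].\end{aligned}$$
Since $B\ge4$, the bracket is at most $6\theta^2=\zeta/8$. The remaining terms factor exactly:
$$-2c_1u+c_2(u^2-1)=-2\theta y_tG+\zeta(u^2-1),\qquad G=(u+m)(1-mu).$$
Here $u+m=f^*(x_t)/\sigma_t(x_t)$ and $|mu|\le\frac12$. So $G$ has the sign of $f^*(x_t)$, and $\frac12|u+m|\le|G|\le2B$. Moreover, $u^2\le B|u|\le2B|G|+\frac12$. Since $2B\zeta=\theta\lambda$, we obtain
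$$\Psi_{t+1}-\Psi_t\le\theta(\lambda|G|-2y_tG)-\tfrac38\zeta .$$

*Step 2: the exponential moment.* By (7) and $2\theta^2G^2\le\theta\lambda|G|$,
$$\mathbb E\big[e^{\theta(\lambda|G|-2y_tG)}\mid x_t\big]\le e^{2\theta(\lambda-\beta(x_t))|G|}.$$
This is at most 1 if $\beta(x_t)\ge\lambda$. Otherwise it is at most $e^{8\zeta B^2}\le1+16\zeta B^2$, because $8\zeta B^2=\lambda^2/24$. In a heavy round, the second case has probability at most $\frac{p/(512B^2)}{p/4}=\frac1{128B^2}$. Therefore
$$\mathbb E\,e^{\Psi_{t+1}-\Psi_t}\le(1+\zeta/8)\,e^{-3\zeta/8}\le e^{-\zeta/4}.$$

*Step 3: conclusion.* Stop the process when the algorithm halts, when a round is not heavy, or when $\|w^*-w_t\|_{M_t}>B$. The stopped process $e^{\Psi_t+\zeta t/4}$ is a supermartingale. Also $\ln\det M_t\le\Gamma$, since $\|v\|\le1/\sigma_{\min}$ in every update. By Ville's inequality, with probability at least $1-\delta/4$,
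$$\|w^*-w_t\|_{M_t}^2+\zeta t/4\le\Gamma+4+\ln(4/\delta)<B^2$$
for all $t$ up to and including the stopping time. At that time $t<N$, and the round is covered by Cauchy–Schwarz.

On the event of Lemma 4, the algorithm returns in any round that is not heavy. So it returns at the stopping time, and its output is aligned. Finally, $N=\lceil768B^4/\lambda^2\rceil$ and $\lambda=(\xi/(2048AB^4))^{(1-\alpha)/\alpha}$. ∎

### Proof of Lemma 7

Let $\Phi=\|w^*-w\|^2+\|w^*w^{*\top}-W\|_{\mathrm{HS}}^2$. Initially $\Phi\le5$. In case 2 of the algorithm,
$$\Delta\Phi\le-2\theta\lambda(|f^*|^2-q)+\theta^2\le-2\theta\lambda(|f^*|^2-2\sigma)+\theta^2 .$$
In case 3, let $r=f/q$, so that $|r|\le\frac12$. Then
$$\Delta\Phi\le-2\theta y(f^*-f)+2\theta yr(|f^*|^2-q)+2\theta^2=-2\theta yf^*(1-rf^*)+2\theta^2 .$$
Since $|f^*|\le1$, the mean of the right side given $x$ is at most $-\theta\beta|f^*|+2\theta^2$.

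Let $w_t$ be the vector at the start of round $t$, and let $E_t=\{|f_{w_t}|\le\sigma,\ |f^*|\ge\gamma\}$. Using $\sigma\le\gamma^2/4$, all three cases satisfy
$$\mathbb E[\Delta\Phi\mid x]\le-\theta\lambda\gamma^2\,\mathbb 1\{x\in E_t,\ \beta\ge\lambda\}+4\theta\lambda\sigma\,\mathbb 1\{|f^*|^2<2\sigma\}+2\theta^2 .$$
We sum over the rounds and use $\Phi\ge0$. This gives
$$\frac1T\sum_t\mathbb E\,\mathbb P(E_t)\le\mathbb P(\beta<\lambda)+\frac{4\sigma}{\gamma^2}\mathbb P\big(|f^*|\le\sqrt{2\sigma}\big)+\frac7{\lambda\gamma^2\sqrt T}.$$
Each term on the right is at most $\delta\xi\sigma/3$. By Markov's inequality, the returned vector has $\mathbb P(E_t)\le\xi\sigma$ with probability at least $1-\delta$. Since $|f^*|\le1$, it is aligned with $\rho=\sigma$. ∎

### Proof of Lemma 8

Let $R(w)=\mathbb E(1-h_0f_w/\tau)_+$. Split according to whether $h_0=h^*$. By (2) and Cauchy–Schwarz,
$$R(w^*)\le\mathbb P(|f^*|\le\tau)+\epsilon_0+\sqrt{\epsilon_0}\,\|f^*\|_{L^2}/\tau\le\mu/8 .$$
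The loss is a $(1/\tau)$-Lipschitz function of $f_w(x)$. By the standard Rademacher bound, its empirical version $\hat R$ is within $\mu/16$ of $R$ on the whole unit ball, with probability at least $1-\delta$.

Let $K=\{w:\|w\|\le1,\ \hat R(w)\le\mu/4\}$. Then $\hat R(w^*)\le3\mu/16$, so $w^*\in K$. Because $\hat R$ is $(1/\tau)$-Lipschitz, $K$ contains a ball of radius $\Omega(\tau\mu)$ next to an approximate minimizer of $\hat R$. Finally, every $w\in K$ satisfies $\mathbb P(h^*f_w\le0)\le R(w)+\epsilon_0\le6\mu/16$. ∎

## B Auxiliary lemmas

### Proof of Lemma 1

For item 1, a log-concave measure on a convex set of diameter $\Delta$ has Cheeger constant $\Omega(1/\Delta)$ [LS93]. Equivalently, $\inf_c\mathbb E[|g-c|\mathbb 1_C]\le O(\Delta)\,\mathbb E[|\nabla g|\mathbb 1_C]$. Now use $1\le|f^*|/\gamma_0$.

For item 2, every bounded Lipschitz domain satisfies $\inf_c\int_C|g-c|\le O_C(1)\int_C\mathrm{dist}(x,\partial C)|\nabla g|$ [DD08, Theorem 3.2]. The claim follows from the bounds on the density and on $|f^*|$.

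Item 3 is a Gaussian analogue of a theorem of Ding and Mossel [DM14]. By symmetry, assume that $C$ is upward closed. We work with the Gaussian conditioned on the cube, which is a product measure.

Let $X,X'$ be independent samples. Let $X^{(i)}$ be $X$ with coordinate $i$ taken from $X'$, and let $X^{[i]}$ be $X$ with the first $i$ coordinates taken from $X'$. Telescoping, and then exchanging $X_i$ with $X_i'$, gives
$$\mathrm{Cov}(F,G)=\tfrac12\sum_i\mathbb E\big[(F(X)-F(X^{(i)}))(G(X^{[i-1]})-G(X^{[i]}))\big].$$
Take $F=\mathbb 1_S$ and $G=\mathbb 1_{C\setminus S}$ for some $S\subseteq C$. The product inside the expectation is negative only if $F$ or $G$ decreases as coordinate $i$ increases. Since $C$ is upward closed, the pair on which this happens has one point in $S$ and the other in $C\setminus S$. The two pairs have the same law, so
$$\mathbb P(S)\,\mathbb P(C\setminus S)\le\tfrac12\sum_i\mathbb P\big(X,X^{(i)}\in C\text{ and exactly one lies in }S\big).$$

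Put $S=C\cap\{g>t\}$ and integrate over $t$. The left side becomes at least $\frac12\mathbb P(C)\inf_c\mathbb E[|g-c|\mathbb 1_C]$. The right side becomes
$$\tfrac12\sum_i\mathbb E\big[|g(X)-g(X^{(i)})|\,\mathbb 1\{X,X^{(i)}\in C\}\big].$$
The segment between two such points lies in $C$. A value $s$ lies between $X_i$ and $X_i'$ with probability at most $2\,\mathbb P(X_i>|s|)$, which is at most $\sqrt{2\pi}$ times the density of $X_i$ at $s$. So the last display is at most
$$\sqrt{\pi/2}\sum_i\mathbb E[|\partial_ig|\mathbb 1_C]\le\sqrt{\pi n/2}\;\mathbb E[|\nabla g|\mathbb 1_C].$$
Conditioning on the cube only increases $\mathbb P(C)$. Using $1\le|f^*|/\gamma_0$ completes the proof. ∎

### Proof of Lemma 3

Let $k(t)=\big|\frac{d}{dt}(1+e^{t/\sigma})^{-1}\big|$. This function is even and at most $e^{-|t|/\sigma}/\sigma$. It is at least $\frac1{6\sigma}$ when $|t|\le\sigma$. Taking $w'=w^*$,
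$$\kappa\ge\mathbb E[k(f_w)\,y\,(f^*-f_w)]\ge\mathbb E[k(f_w)\,\beta\,(|f^*|-|f_w|)].$$
On $\{|f_w|\le\sigma,\ |f^*|\ge\gamma\}$, the last integrand is at least $(1-2\eta)\gamma/(12\sigma)$. It is negative only where $|f_w|>|f^*|$, and there it is at least $-e^{-|f^*|/(2\sigma)}$. By (2), $\mathbb Ee^{-|f^*|/(2\sigma)}\le(2U\sigma)^a$. Rearranging gives alignment with $\rho=\sigma$. ∎

### Proof of Corollary 1

Constants here may depend on $k$, $\mu$ and the noise parameters. We may assume $\epsilon\le\mu/2$.

*Features.* Let $\tilde x=(1,x)$ and $\psi(x)=(\tilde x/\|\tilde x\|)^{\otimes k}$. This map is $k$-Lipschitz, and $d=(n+1)^k$. Scale $P$ so that $\|P\|_{L^2}=c_kn^{-k/2}$ for a small constant $c_k$. The Hermite expansion of $P$ shows that $f^*=P/\|\tilde x\|^k$ has a weight vector of norm at most 1.

*Condition (2).* By [CW01], $\mathbb P(|P|\le t\|P\|_{L^2})=O(t^{1/k})$. By Markov's inequality, $\mathbb P(\|\tilde x\|^2>nt^{-1/k})\le2t^{1/k}$. Together these give (2) with $a=\frac1{2k}$ and $U=O(n^k)$.

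*The rough classifier.* Cauchy–Schwarz, hypercontractivity and $\mathbb E\|\tilde x\|^{-4k}=O(n^{-2k})$ give $\|f^*\|_{L^2}=O(n^{-k})$. So $U\|f^*\|_{L^2}=O(1)$, and $\epsilon_0$ is at least a positive constant. A classifier that differs from $h^*$ on mass at least $\epsilon_0$ has excess error at least $\epsilon_0\lambda(\epsilon_0/2)/2$. Hence the agnostic learner of [KOS08, Kan11], run to constant excess error, supplies $h_0$ with $\mathrm{poly}(n,\ln\frac1\delta)$ labels and time.

*Clusters.* In the unknown basis, take $C_\pm=\{\pm P\ge c\epsilon^k\|P\|_{L^2}\}\cap[-R,R]^n$, with $c$ small and $R=\sqrt{2\ln(8n/\epsilon)}$. These sets cover mass at least $1-\epsilon/2$, and each has mass at least $\mu/2$. On them, $|f^*|\ge1/\mathrm{poly}(n/\epsilon)$. By Lemma 1(3), they are $\mathrm{poly}(n/\epsilon)$-clusters. Now apply Theorem 2(a). ∎

### Proof of Corollary 2

For a well-behaved marginal, every two-dimensional projection has bounded density, and this density is at least $L$ on the disk of radius $R$. One-dimensional projections have subexponential tails. Take $\psi(x)=x/\|x\|$ and $\|w^*\|=1$. Lemmas 5 and 6 apply, since they use neither (2) nor the Lipschitz property.

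Let $\epsilon'=\Theta(\epsilon/\ln^2\frac1\epsilon)$ and $\xi=LR^2\epsilon'/4$. Suppose the output $w$ is zero, or that the sine of its angle with $w^*$ is at least $\epsilon'$. If $w=0$, use any direction orthogonal to $w^*$ in its place below.

In the plane of $w$ and $w^*$, consider the points with norm in $[R/2,R]$ that lie within angle $\rho\epsilon'/2$ of the line $w^\perp$. The examples that project into this set have mass at least $\frac34LR^2\rho\epsilon'=3\xi\rho$. They satisfy $|f_w|\le\rho|f^*|$ and $|\langle w^*,x\rangle|\ge R\epsilon'/4$.

Since $\mathbb E\|x\|=O(\sqrt d)$, Markov's inequality shows that those with $|f^*|<\gamma$ have mass $O(\gamma\sqrt d/\epsilon')$. The quantity $1/\rho$ depends only logarithmically on $1/\gamma$, so an inverse polynomial $\gamma$ makes this mass at most $\xi\rho$. This contradicts alignment.

Hence one of $\pm w$ is within angle $O(\epsilon')$ of $w^*$. Halfspaces at angle $\vartheta$ disagree on mass at most $O(\vartheta\ln^2\frac1\epsilon)+\epsilon/2$ [ZL21, Lemma 26]. After decreasing $\epsilon$ to $\lambda(\frac12)/8$ if necessary, we choose the sign as in Theorem 2(b). Under Massart noise, this decrease leaves the stated bound unchanged. Under Tsybakov noise, the stated bound applies once $\epsilon\le\lambda(\frac12)/8$, a threshold that depends only on $A$ and $\alpha$. ∎
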